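# Exact equilibria of generalized potential games with mixed-integer variables: an algorithm and an impossibility theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when exact equilibria of generalized potential games with mixed-integer variables and a compact convex shared constraint set can be computed without knowing the potential. Best-response methods give approximate equilibria, but these can stay far from every exact one. We propose a decentralized method in which the players may slightly violate the shared constraints. All its accumulation points are exact equilibria, provided that its tolerances decrease fast enough relative to the constraints and to the modulus of continuity of the potential. No constraint qualification or inner semicontinuity is needed. The tolerances $2^{-m}$ suffice whenever the constraints are semialgebraic and some ordinal potential is Hölder continuous. For linear games, a variant with a sufficiently large penalty gets within distance $O(\varepsilon)$ of an exact equilibrium after $O(1/\varepsilon)$ best responses. We then prove that the mere existence of a continuous potential is not enough for any method. On one fixed, non-semialgebraic, convex set in $\mathbb R^7$ we construct a compact family of six-player games with three binary variables, each with a continuous ordinal potential. No Borel measurable procedure, even with infinitely many iterations, locates an exact equilibrium within distance $1/18$ in all of them.

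**Keywords** Generalized Nash equilibrium problem · Generalized potential game · Mixed-integer variables · Error bound · Measurable selection

## 1 Introduction

In a potential game [14], every profitable unilateral move decreases one common function. The players need not know this function, so one expects that they can reach an equilibrium by solving only their own problems. For generalized Nash equilibrium problems (GNEPs), Facchinei, Piccialli and Sciandrone [8] proved results of this kind when the feasible mappings of the players are inner semicontinuous. Sagratella [18] showed that this hypothesis fails in very simple mixed-integer games. He proved that a Gauss-Southwell method still finds an $\varepsilon$-approximate equilibrium in finitely many steps whenever a continuous ordinal potential exists. He also showed that limits of such points need not be equilibria. Whether exact equilibria can be computed under the same assumptions, without using the potential, was left open.

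Fabiani et al. [7] later obtained convergence to exact equilibria in mixed-integer potential games without shared constraints, and listed the generalized case as future work. Centralized approaches to mixed-integer GNEPs use convexification [10] or branch-and-cut [4,5]. Duguet et al. [6] showed that linear-quadratic mixed-integer games may have only irrational equilibria, and asked for finite algorithms that return points close to exact equilibria. As far as we know, no best-response method has been shown to approach the exact equilibria of all linear mixed-integer games with shared constraints.

We show that the answer to the question left open in [18] is negative in general, and positive once the modulus of continuity of the potential is controlled. Section 2 describes the problem and gives a linear game that defeats every method based on feasible unilateral moves.

In section 3 we propose a method based on relaxed best responses. For every feasible set and every prescribed modulus of continuity, a suitable sequence of tolerances makes all its accumulation points exact equilibria. One universal sequence works for semialgebraic constraints and Hölder potentials. For polyhedral constraints and a Lipschitz exact potential, a penalized variant keeps the $O(1/\varepsilon)$ complexity of [18]. If the objectives are also semialgebraic, it satisfies an error bound, with constants that depend on the game. This addresses the question of [6] within that class.

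Section 4 contains the main result: under the assumptions of [18] alone, no Borel measurable method can locate exact equilibria, even within a fixed distance. Known impossibility theorems for finite games concern continuous dynamics [13] or the degree of discontinuity of equilibrium selection [15]. Those games do admit Borel selections of equilibria, so the obstruction here is of a different kind.

Several ideas come from elsewhere. Restoration uses Polyak's subgradient step [16], and exact penalties are well established for continuous GNEPs, see e.g. [2]. The handling of the tolerances is modeled on finite-injury arguments in computability theory. Chains with small total error, and the use of Cantor functions as Lyapunov functions, come from the theory of generalized recurrence [1,9,19]. The last step of section 4 uses Novikov's inseparability theorem [12].

## 2 Problem description and an example

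We adopt the model of [18]. Player $\nu\in\{1,\dots,N\}$ controls $x^\nu\in\mathbb R^{n_\nu}$, and we write $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. The player solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X,\qquad x^\nu_j\in\mathbb Z,\ \ j=1,\dots,i_\nu. \tag{1}$$

Here $X$ is convex and compact, and $\theta_\nu:\mathbb R^n\to\mathbb R$ is continuously differentiable and convex in $x^\nu$. The set $\Omega$ of points of $X$ that satisfy all integrality constraints is assumed nonempty.

An *ordinal potential* is a continuous function $P$ such that, for all $\nu$ and all $x,y\in X$ with $x^{-\nu}=y^{-\nu}$,

$$\theta_\nu(y)<\theta_\nu(x)\iff P(y)<P(x). \tag{2}$$

It is *exact* if $\theta_\nu(x)-\theta_\nu(y)=P(x)-P(y)$ for all such pairs. A *generalized potential game* is a game (1) that has an ordinal potential.

A point $x\in\Omega$ is an *$\varepsilon$-approximate equilibrium* if no player can gain more than $\varepsilon$ by a unilateral move within $\Omega$. For $\varepsilon=0$ we speak of an *exact equilibrium*, and $\mathcal S$ denotes the set of these points. Minimizers of $P$ over $\Omega$ belong to $\mathcal S$, so $\mathcal S\ne\emptyset$ in every generalized potential game.

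*Example 1* Three players control $x^1,x^2\in[0,2]$ and $x^3\in\{0,1\}$, with objectives $x^1$, $x^2$ and $-x^3$. They share the constraints

$$x^1\le 2x^2,\qquad x^2\le 2x^1,\qquad x^1+x^2+4x^3\le4 .$$

If $(x^1,x^2)\neq(0,0)$, then both variables are positive and a largest one can be decreased. At $(0,0,0)$ player 3 can improve. Hence $\mathcal S=\{(0,0,1)\}$.

Feasible unilateral moves preserve the positivity of $x^1$ and $x^2$, which forces $x^3=0$. So every sequence of such moves that starts with $x^1>0$ stays at distance at least 1 from $\mathcal S$. This includes the procedure with vanishing $\varepsilon$ of [18, Remark 2]. □

We will use the following two error bounds. Let $f\ge0$ be continuous on a compact set $W$, with nonempty zero set $Z$.

- **(E1)** If $W$ and $f$ are semialgebraic, then $\operatorname{dist}(\cdot,Z)\le Cf^\gamma$ on $W$ for some $C,\gamma>0$. This is the Łojasiewicz inequality [3, Sec. 2.6].
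- **(E2)** If $W$ is a finite union of polytopes on each of which $f$ is affine, one can take $\gamma=1$. Hoffman's bound [11] applies on the polytopes that meet $Z$, and $f$ has a positive minimum on the others.

## 3 Methods based on relaxed best responses

Example 1 suggests allowing small violations of the shared constraints. We write

$$X=\{x\in X_1\times\dots\times X_N:\ V(x)=0\},$$

with compact convex sets $X_\nu$ and a convex function $V:\mathbb R^n\to[0,\infty)$. For shared convex constraints $g_l(x)\le0$ one takes $V=\max\{0,g_1,\dots,g_p\}$. In general one can use boxes and $V=\operatorname{dist}(\cdot,X)$. The constraints are *semialgebraic* if the $X_\nu$ and $V$ are. They are *polyhedral* if the $X_\nu$ are polytopes and $V$ is a maximum of finitely many affine functions.

Let $Y_\nu$ consist of the points of $X_\nu$ that satisfy the integrality constraints. Put $Y=\prod_\nu Y_\nu$ and $D=\operatorname{diam}Y$, and let $L>0$ be a Lipschitz constant of all $\theta_\nu$ on $Y$. For $x\in Y$, let $Y(x)$ be the convex set of points of $Y$ with the same integer components as $x$.

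For $\delta\ge0$ define the set of nearly feasible moves

$$M_\nu(\delta)\triangleq\{(x,y)\in Y\times Y:\ x^{-\nu}=y^{-\nu},\ V(x)\le\delta,\ V(y)\le\delta\}.$$

Let $\kappa(\delta)$ be the least number with the following property: for every $\nu$ and every $(x,y)\in M_\nu(\delta)$, there is $(\bar x,\bar y)\in M_\nu(0)$ with

$$\|x-\bar x\|\le\kappa(\delta),\qquad \|y-\bar y\|\le\kappa(\delta). \tag{3}$$

The compact sets $M_\nu(\delta)$ decrease to the nonempty set $M_\nu(0)$. Therefore $\kappa(\delta)\to0$ as $\delta\to0$, in every game. Applying (E1) and (E2) to $\max\{V(x),V(y)\}$ gives $\kappa(\delta)\le C\delta^\gamma$ for semialgebraic constraints, and $\kappa(\delta)\le\lambda\delta$ with some $\lambda>0$ for polyhedral ones.

### 3.1 Restoration

Fix $x^0\in\Omega$. Given $x\in Y$ and $\eta>0$, the following procedure reduces the violation to at most $\eta$.

> **Procedure** $R(x,\eta)$
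>
> 1. Set $s:=0$.
> 2. If $V(x)\le\eta$, return $x$.
> 3. Take a subgradient of $V$ at $x$, and obtain $g$ by setting to zero its entries for the integer variables.
> 4. If $g=0$ or $s+V(x)^2/\|g\|^2>D^2$, return $x^0$.
> 5. Set $s:=s+V(x)^2/\|g\|^2$. Replace $x$ by the projection of $x-V(x)g/\|g\|^2$ onto $Y(x)$, and go to step 2.

The set $Y(x)$ is a product. Once the scalar $V(x)/\|g\|^2$ is known, each player can therefore carry out its own part of step 5.

**Lemma 1** *The procedure returns, in finitely many steps, a point $x'\in Y$ with $V(x')\le\eta$. If $p\in\Omega\cap Y(x)$, then it does not exit at step 4, $Y(x')=Y(x)$, and $\|x'-p\|\le\|x-p\|$.*

*Proof* The subgradients of $V$ are bounded on $Y$. Each execution of step 5 thus increases $s$ by at least a fixed positive amount, and the procedure is finite.

Let $p\in\Omega\cap Y(x)$. The integer components of $p-x$ vanish, so $0=V(p)\ge V(x)+g^T(p-x)$. Hence $g\ne0$, and the point $x^+$ produced in step 5 satisfies

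$$\|x^+-p\|^2\le\|x-p\|^2-V(x)^2/\|g\|^2. \tag{4}$$

Summing (4) shows that the test in step 4 never succeeds. □

### 3.2 Convergence to exact equilibria

The method keeps one tolerance $\eta_j$ for each level of gain $1/j$. A move that gains more than $1/j$ may violate the shared constraints by $\eta_j$. The essential rule is that $\eta_j$ is reduced only after it has been used. We will see that every $\eta_j$ then settles at a positive value, which allows us to pass to the limit.

> **Algorithm 1: relaxed Gauss-Southwell method**
>
> Choose a positive decreasing sequence $\delta_m\to0$. Set $x:=x^0$ and $m:=0$. For $k=1,2,\dots$ perform the following stage.
>
> 1. Set $m:=m+1$ and $\eta_k:=\delta_m$.
> 2. Set $x:=R(x,\delta_m)$.
> 3. Look for a player $\nu$, a level $j\le k$ and a point $y=(y^\nu,x^{-\nu})\in Y$ such that
> $$V(y)\le\eta_j,\qquad \theta_\nu(x)-\theta_\nu(y)>1/j .$$
> 4. If they exist, set $x:=y$, $m:=m+1$, $\eta_j:=\delta_m$, and go to step 2. Otherwise output $x^{(k)}:=x$ and end the stage.

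For given $\nu$ and $j$, step 3 is the best response problem of player $\nu$ with relaxed shared constraints. The potential is never evaluated. It enters the analysis through its modulus of continuity

$$\omega(s)\triangleq\max\{|P(x)-P(y)|:\ x,y\in\Omega,\ \|x-y\|\le s\}.$$

**Theorem 1** *Consider a generalized potential game, and assume that*

$$m\,\kappa(\delta_m)\to0,\qquad \sum_{m=1}^\infty\omega\big(2\kappa(\delta_m)\big)<\infty. \tag{5}$$

*Then every stage of Algorithm 1 is finite, and every accumulation point of $\{x^{(k)}\}$ is an exact equilibrium.*

*Proof* We first show that each level is used by finitely many moves. We may assume that there are infinitely many moves in total.

Let the $i$th move take $x_i$ to $y_i$. Let it be made by player $\nu_i$ at level $j_i$, with tolerance $\delta_{m_i}$. The indices $m_i$ are distinct, $m_i\ge j_i$, and $(x_i,y_i)\in M_{\nu_i}(\delta_{m_i})$. Put $\kappa_i=\kappa(\delta_{m_i})$ and choose $(\bar x_i,\bar y_i)\in M_{\nu_i}(0)$ as in (3).

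By (5), for all large $i$ we have $\kappa_i<1$ and $2L\kappa_i\le1/(2m_i)\le 1/(2j_i)$. For these $i$,

$$\theta_{\nu_i}(\bar x_i)-\theta_{\nu_i}(\bar y_i)\ge 1/(2j_i).$$

The feasible unilateral moves that gain at least $1/(2j)$ form a compact set. By (2) and continuity, there is $\beta_j>0$ such that each of them decreases $P$ by at least $\beta_j$. Thus $P(\bar y_i)\le P(\bar x_i)-\beta_{j_i}$.

Since $\kappa_i<1$, the points $\bar y_i$ and $y_i$ have the same integer components. The point $x_{i+1}$ is obtained from $y_i$ by calls of $R$, so Lemma 1 gives $\|x_{i+1}-\bar y_i\|\le\kappa_i$. Hence $\|\bar x_{i+1}-\bar y_i\|\le\kappa_i+\kappa_{i+1}$, and

$$P(\bar x_{i+1})\le P(\bar x_i)-\beta_{j_i}+\omega(2\kappa_i)+\omega(2\kappa_{i+1}).$$

The function $P$ is bounded on $\Omega$, and the error terms are summable by (5). Therefore $\sum_i\beta_{j_i}<\infty$, and no level occurs infinitely often.

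It follows that every stage is finite and that each $\eta_j$ is eventually equal to some $\eta_j^*>0$.

Let $x^{(k)}\to x^*$ along a subsequence. Since $V(x^{(k)})\le\delta_k$, we have $x^*\in\Omega$. Take any $\nu$, any $(y^\nu,x^{*,-\nu})\in\Omega$ and any $j$. Along the subsequence $V(y^\nu,x^{(k),-\nu})\to0$, so this violation is eventually below $\eta_j^*$. As stage $k$ ended at $x^{(k)}$, we get

$$\theta_\nu(x^{(k)})-\theta_\nu(y^\nu,x^{(k),-\nu})\le1/j$$

for all large $k$ in the subsequence. Letting $k\to\infty$ and then $j\to\infty$ gives $x^*\in\mathcal S$. □

**Corollary 1** *(i) Fix the constraints and a function $\omega_0\ge 0$ with $\omega_0(s)\to\omega_0(0)=0$ as $s\to0$. There is one sequence $\{\delta_m\}$ for which the conclusion of Theorem 1 holds in all games that have an ordinal potential with $\omega=O(\omega_0)$.*

*(ii) The sequence $\delta_m=2^{-m}$ works in every game with semialgebraic constraints and an ordinal potential that is Hölder continuous on $\Omega$.*

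*Proof* For (i), choose $\delta_m$ so small that $\kappa(\delta_m)\le2^{-m}$ and $\omega_0(2\kappa(\delta_m))\le2^{-m}$. In case (ii), both $\kappa(2^{-m})$ and $\omega(2\kappa(2^{-m}))$ are bounded by decreasing geometric sequences. □

In case (ii) the algorithm needs no Hölder exponent, Lipschitz constant or error bound constant as input.

### 3.3 Complexity and an error bound

For polyhedral constraints and exact potentials, the levels can be replaced by one price $\rho$ on the violation.

> **Algorithm 2: penalized Gauss-Southwell method**
>
> Choose $\rho>0$ and $\varepsilon\in(0,1/2]$. Set $x:=x^0$.
>
> 1. Set $x:=R(x,\varepsilon/(2\rho))$.
> 2. If some $\nu$ and $y=(y^\nu,x^{-\nu})\in Y$ satisfy $\theta_\nu(y)+\rho V(y)<\theta_\nu(x)-\varepsilon$, set $x:=y$ and go to step 1. Otherwise return $x_\varepsilon:=x$.

**Theorem 2** *Let the constraints be polyhedral, with $\kappa(\delta)\le\lambda\delta$. Assume that an exact potential $P$ is Lipschitz on $\Omega$, and take $L$ large enough to be a Lipschitz constant for it too. Let $\rho\ge L\lambda(4+D)$.*

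*(i) Algorithm 2 solves at most $N(2LD/\varepsilon+1)$ penalized best response problems, and each call of $R$ takes $O(\log(1/\varepsilon))$ steps.*

*(ii) If the objectives are semialgebraic, there are $C,\gamma>0$, independent of $\varepsilon$, such that $\operatorname{dist}(x_\varepsilon,\mathcal S)\le C\varepsilon^\gamma$. If they are linear, one can take $\gamma=1$.*

*Proof* (i) Let $(x_i,y_i)$ be the $i$th move, and put $e_i=\max\{V(x_i),V(y_i)\}$. Since $\rho V(x_i)\le\varepsilon/2$, the gain of the move exceeds $\varepsilon/2+\rho e_i$. The gain is also at most $LD$, so $\lambda e_i<1$.

Choose $(\bar x_i,\bar y_i)$ by (3) with $\delta=e_i$. Then $\bar y_i\in\Omega\cap Y(y_i)$. Exactness and Lemma 1 give

$$P(\bar x_i)-P(\bar y_i)\ge\frac\varepsilon2+(\rho-2L\lambda)e_i,\qquad P(\bar x_{i+1})-P(\bar y_i)\le L\lambda(e_i+e_{i+1}).$$

Summing over the first $I$ moves and using $\rho\ge4L\lambda$, we obtain

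$$LD\ge P(\bar x_1)-P(\bar y_I)\ge I\varepsilon/2.$$

Each execution of step 2 requires at most $N$ penalized best responses, which proves the first bound.

In every call of $R$ the set $\Omega\cap Y(x)$ is nonempty. By (E2), the distance to this set is at most a constant times $V(x)$. By (4), each step therefore reduces that distance by a fixed factor. Since $V$ is Lipschitz on $Y$, the second bound follows.

(ii) On $Y$ define the continuous function

$$\Psi(x)\triangleq V(x)+\max_\nu\max_{y^\nu\in Y_\nu}\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\rho V(y^\nu,x^{-\nu})\big]_+ .$$

Its zeros are exact equilibria, and $\Psi(x_\varepsilon)\le(1+1/(2\rho))\varepsilon$. By compactness, $\Psi$ has a zero. If the objectives are semialgebraic, so is $\Psi$, and (E1) applies.

If the objectives are linear, fix the integer part of $y^\nu$. Maximizing the bracket over the remaining components is then a linear program whose value is piecewise affine in $x$. Hence $\Psi$ is piecewise affine, and (E2) applies. □

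Ordinary approximate equilibria satisfy no such bound. In Example 1, the point $(\varepsilon,\varepsilon,0)$ is an $\varepsilon$-approximate equilibrium at distance more than 1 from $\mathcal S$.

## 4 Games whose exact equilibria cannot be located

By Corollary 1, every generalized potential game is solved by Algorithm 1 with some sequence of tolerances. One may hope to choose this sequence adaptively, or to find a different method that works for all games. We prove that this is impossible.

We regard a method as a sequence of Borel maps that produce the iterates from the data of the game and a random seed $\xi$, uniform on $[0,1]$. This allows exact arithmetic, comparisons, derivatives, limits, and global minimization of continuous functions over compact sets with lexicographic tie-breaking. The method may be centralized and may know the objectives and constraints completely. It is told that a potential exists, but it is not given one.

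Let $\mathcal R=\{0,1\}^{\mathbb N}$, with the product topology.

**Theorem 3** *There are a compact convex set $X\subseteq[0,1]^7$ and games $\mathcal G_r$, $r\in\mathcal R$, of the form (1) on $X$, with six players and three binary variables, such that the following hold.*

*(i) The objectives and their gradients depend continuously on $r$, uniformly on compact sets.*

*(ii) Every $\mathcal G_r$ has a continuous ordinal potential on $X$. In particular, its set $\mathcal S_r$ of exact equilibria is nonempty.*

*(iii) For every sequence of Borel maps $x^{(k)}:\mathcal R\times[0,1]\to\mathbb R^7$ there is $r\in\mathcal R$ such that, with probability at least $1/2$,*

$$\operatorname{dist}\big(x^{(k)}(r,\xi),\mathcal S_r\big)\ge\frac1{18}\quad\text{for infinitely many }k .$$

By (i), a Borel function of the objectives is a Borel function of $r$, so (iii) applies to every method. By (ii) and [18, Theorem 4], the Gauss-Southwell method nevertheless finds an $\varepsilon$-approximate equilibrium of each $\mathcal G_r$ in finitely many steps, for every $\varepsilon>0$.

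The proof associates a game with each compact subset $K$ of a Cantor set. Four players push a variable $u$ to the right. They can stop before $u=1$ only at points of $K$ outside a fixed countable set. Two further players reset the process when $u=1$. If $K$ is uncountable, a Cantor function supported on $K$ compensates for the descent along this loop and yields a potential. Locating an equilibrium then amounts to a selection problem that has no Borel solution.

### 4.1 The feasible set and the objectives

Let $\mathcal C$ be the middle-thirds Cantor set built on $[1/3,2/3]$. The components of $[1/3,1)\setminus\mathcal C$ are disjoint intervals $(q,q+\ell_q)$, which we call *gaps*. Let $E\subseteq\mathcal C$ be the countable set of their left endpoints. Then $\sum_{q\in E}\ell_q=2/3$.

On $\Delta\triangleq\{(u,v):u\ge0,\ u^2\le v\le1\}$ define

$$\varphi_q(u,v)\triangleq\frac{v-u^2}{v-u^2+(u-q)^2},\qquad \varphi_q(q,q^2)\triangleq1,\qquad h\triangleq\frac1{100}\sum_{q\in E}\ell_q\varphi_q .$$

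**Lemma 2** *The function $h$ is concave, upper semicontinuous and nondecreasing in $v$, and*

$$0\le h(u,v)\le\min\{1/150,\ (1-u)/2\}.$$

*It vanishes exactly when $v=u^2$ and $u\notin E$. It is continuous except at the points $(q,q^2)$, $q\in E$, where it equals $\ell_q/100$.*

*Proof* We have $1-\varphi_q=(u-q)^2/(v-2qu+q^2)$. This is the closed convex quadratic-over-linear function composed with an affine map. Thus $\varphi_q$ is concave and upper semicontinuous. It takes values in $[0,1]$, is nondecreasing in $v$, and is continuous except at $(q,q^2)$. The series converges uniformly, which gives all claims except $h\le(1-u)/2$.

For $u\le5/6$ that bound follows from $h\le1/150$. For $u>5/6$ we have $u-q>1/6$. Then $\varphi_q\le36(1-u^2)\le72(1-u)$, and so $h\le0.48(1-u)$. □

Players $1,\dots,6$ control $u$, $v$, $t$, $(z,w)$, $a$ and $b$, respectively. The variables $z,a,b$ are binary. The shared set is

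$$X\triangleq\big\{(u,v,t,z,w,a,b)\in[0,1]^7:\ u^2\le v,\ \ u\le t,\ \ w\le t+z,\ \ w\le u+h(u,v)+1-z\big\}. \tag{6}$$

By Lemma 2 it is convex and compact. It contains the origin.

For a nonempty compact set $K\subseteq\mathcal C$ let

$$d_K(u)\triangleq10^{-3}\int_0^1\big[\operatorname{dist}(s,K)^2-(u-s)^2\big]_+^3\,ds .$$

This function is of class $C^2$, with $|d_K'|,|d_K''|\le0.03$. Both $d_K$ and $d_K'$ depend continuously on $K$, uniformly in $u$, for the Hausdorff metric. On $[0,1]$, the function $d_K$ vanishes exactly on $K$. Factoring the bracket shows that its positive part is at most $2\operatorname{dist}(u,K)$, so

$$0\le d_K(u)\le\operatorname{dist}(u,K)^3/100. \tag{7}$$

Write $\sigma\triangleq t-u$ and $\psi(\sigma)\triangleq(\sin\sigma)^3/100$. For $0<\sigma\le1$ we have $0<\psi(\sigma)\le\sigma^3/100$ and $0\le\psi'(\sigma)\le0.03\sigma$. Moreover $|\psi''|\le0.09$ everywhere. Put

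$$Q\triangleq100(u-2)^2-20w+\sigma^2-4\sigma(w+z-1-u)+\sqrt{1+\big(v-u^2-\psi(\sigma)-d_K(u)\big)^2}.$$

With $M=10^5$, put

$$A\triangleq8+M(1-u),\qquad B\triangleq2+u+v+t+z+w,\qquad C\triangleq1+M(t+v),$$

$$H\triangleq\frac{Q}{1000}+a(1-b)A+abB+(1-a)bC,\qquad \chi\triangleq[1-100a]_+^2\,[1-100b]_+^2 .$$

The game $\mathcal G(K)$ has the objectives

$$\theta_5\triangleq H+9\chi,\qquad \theta_\nu\triangleq H\quad(\nu\ne5). \tag{8}$$

These functions are continuously differentiable on $\mathbb R^7$. The map $s\mapsto\sqrt{1+s^2}$ is convex and 1-Lipschitz, so everywhere

$$\partial^2_{uu}Q\ge200-6-3,\qquad \partial^2_{vv}Q>0,\qquad \partial^2_{tt}Q\ge2-0.09 .$$

Furthermore, $H$ is affine in each of $(z,w)$, $a$ and $b$, and $\chi$ is convex in $a$. Each objective is therefore convex in the variables of its player, and $\mathcal G(K)$ is of the form (1).

Direct differentiation also shows that, on $[0,1]^7$, we have $\partial_uQ<0$ and all first partial derivatives of $Q$ are below 500 in absolute value.

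### 4.2 The equilibria

**Lemma 3** *Every exact equilibrium of $\mathcal G(K)$ satisfies $u\in K\setminus E$.*

*Proof* Consider an equilibrium. We first show that $(a,b)=(0,0)$.

If $(a,b)=(1,0)$, player 6 gains by switching, because $B\le7<A$. If $(a,b)=(0,1)$, player 6 gains by switching, because $C>0$.

If $(a,b)=(1,1)$, then $H=Q/1000+B$ is strictly increasing in each of $u,v,t,z,w$. The choice $(z,w)=(0,0)$ is always feasible, so player 4 makes it. Optimality for player 1 then gives $u=0$, and optimality for players 2 and 3 gives $v=t=0$. Now $C=1<2=B$, so player 5 gains by switching.

Hence $(a,b)=(0,0)$, and players 1 to 4 minimize $Q$. Optimality for player 5 requires $A\ge9$, so $u<1$.

Write $h=h(u,v)$. Player 4 minimizes $-(20+4\sigma)w-4\sigma z$. Its best choice of $w$ is $t$ if $z=0$, and $u+h$ if $z=1$. The advantage of the second option over the first is

$$\tau\triangleq(20+4\sigma)(h-\sigma)+4\sigma .$$

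We claim that $\sigma=h=0$.

Suppose that $z=1$, so that $w=u+h$ and $\tau\ge0$. If $t=1$, Lemma 2 gives $h\le\sigma/2$. If $t<1$, player 3 may increase $t$, so $0\le\partial_tQ\le2.03\sigma-4h$. In both cases $h\le0.6\sigma$. Then $0\le\tau\le-4\sigma$, which proves the claim.

Suppose that $z=0$, so that $w=t$ and $\tau\le0$. The last constraint in (6) is then redundant. Assume that $\sigma>0$. Since $\partial_uQ<0$, optimality for player 1 forces $v=u^2<1$. But then $\partial_vQ<0$, because $\psi(\sigma)>0$, and player 2 gains by increasing $v$. Hence $\sigma=0$, and $\tau\le0$ gives $h=0$.

By Lemma 2, $v=u^2$ and $u\notin E$. Player 2 may increase $v$, so $\partial_vQ\ge0$. This means that $d_K(u)=0$, that is, $u\in K$. □

### 4.3 The potential

Let $K$ be uncountable. It then carries a probability measure without atoms. The distribution function $F$ of this measure is continuous and nondecreasing. It equals 0 up to $1/3$ and 1 from $2/3$ on. It is constant on the closure of every interval disjoint from $K$, and in particular on the closure of every gap. Define

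$$G(u,v)\triangleq F\big(u+5h(u,v)\big),\qquad \Gamma(u,v)\triangleq\max_{u\le u'\le\sqrt v}G(u',v),\qquad \Phi\triangleq\max\{F(t),\Gamma(u,v)\}.$$

**Lemma 4** *On $X$, the function $\Phi$ is well defined and continuous, with values in $[0,1]$. It is nonincreasing in $u$ and nondecreasing in $v$ and $t$. Moreover:*

*(i) $\Phi=1$ if $u\ge2/3$, and $\Phi=0$ if $t+v\le1/16$;*

*(ii) $\Phi=\Gamma(u,v)$ if $\sigma\le5h(u,v)$;*

*(iii) $\Phi=F(t)$ if $v-u^2\le2\psi(\sigma)+2d_K(u)$.*

*Proof* The function $G$ is continuous wherever $h$ is. At a point $(q,q^2)$, all limit values of $u+5h$ lie in $[q,q+\ell_q/20]$, where $F$ is constant. So $G$ is continuous on $\Delta$, and hence so are $\Gamma$ and $\Phi$. The monotonicity claims follow from the definitions and Lemma 2.

The first part of (i) follows from $t\ge u$. For the second, note that $t<1/3$ and $u'+5h(u',v)\le1/4+1/30<1/3$. In case (ii) we have $F(t)\le G(u,v)\le\Gamma(u,v)$.

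To prove (iii), put $s=\max\{\sigma,\operatorname{dist}(u,K)\}\le1$. Then $F(u+s)=F(t)$, and (7) gives $v-u^2\le s^3/25$. Fix $u'\in[u,\sqrt v]$. We must show that $G(u',v)\le F(u+s)$.

If $s=0$, then $u'=u$ and $v=u^2$, and Lemma 2 gives $G(u,u^2)=F(u)$. Let $s>0$. We have

$$u'-u\le\sqrt{v-u^2}\le s/5,\qquad v-u'^2\le s^3/25 .$$

Let $J=[u'-s/5,\,u'+s/5]$. For $q\notin J$ these bounds give $\varphi_q(u',v)\le s$. The gaps with $q\in J$ are disjoint, so at most one of them is not contained in $J$. Let $q^*$ be its left endpoint and $\ell^*$ its length, with $\ell^*=0$ if there is no such gap. Then

$$5h(u',v)\le\frac1{20}\Big(\frac{2s}3+\frac{2s}5+\ell^*\Big)\le\frac s{10}+\frac{\ell^*}{20}.$$

If $\ell^*\le s$, it follows that $u'+5h(u',v)\le u+s$, and we are done. If $\ell^*>s$, then $u'\le q^*+s/5$ gives $u'+5h(u',v)\le q^*+\ell^*$. Since $q^*\le u+2s/5$, we conclude that

$$G(u',v)\le F(q^*+\ell^*)=F(q^*)\le F(u+s).\qquad\square$$

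**Lemma 5** *If $K$ is uncountable, then $P\triangleq H+9\chi\Phi$ is a continuous ordinal potential for $\mathcal G(K)$.*

*Proof* By Lemma 4, $P$ is continuous on $X$, and it extends continuously to $\mathbb R^7$ by Tietze's theorem. We show that the changes of $\theta_\nu$ and $P$ have the same sign between any two points of $X$ that differ only in the variables of player $\nu$. Integrality is not assumed.

*Player 4.* The term $\chi\Phi$ does not depend on $(z,w)$.

For players 1, 2 and 3 we may assume that $a,b<1/100$, since otherwise $\chi=0$ and $P=H$. The function $H-Q/1000$ is affine in $(u,v,t)$. Its coefficient of $u$ is $a(b-M(1-b))\le0$, and its coefficients of $v$ and $t$ are nonnegative.

*Player 1.* The function $H$ is strictly decreasing in $u$, and $\Phi$ is nonincreasing. So $P$ is strictly decreasing too.

*Player 2.* Let $u^2\le v<v'$ and $c=\psi(\sigma)+d_K(u)$. If $v'-u^2\le2c$, then $\Phi$ has the same value at both points by Lemma 4(iii). Otherwise $|v-u^2-c|<v'-u^2-c$. Then $H$ strictly increases from $v$ to $v'$, and so does $P$.

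*Player 3.* Let $t<t'$, with corresponding values $0\le\sigma<\sigma'$. If $\sigma'\le5h(u,v)$, then $\Phi$ has the same value at both points by Lemma 4(ii). Otherwise, using $w+z-1-u\le h(u,v)$, the increase of $Q$ from $t$ to $t'$ is at least

$$(\sigma'-\sigma)\big(\sigma'+\sigma-4h(u,v)-0.03\sigma'\big)>0 .$$

Then both $H$ and $P$ strictly increase.

For the last two players, note that $|\partial_a\chi|,|\partial_b\chi|\le200$ on $[0,1]^2$. The terms $9\chi$ and $9\chi\Phi$ thus have slopes of absolute value at most 1800 in $a$ and in $b$.

*Player 5.* If $b\ge1/100$ or $u\ge2/3$, then $P=\theta_5$ for all $a$. Otherwise

$$\partial_aH=(1-b)A+b(B-C)\ge0.33M-0.02M>1800,$$

so both $\theta_5$ and $P$ are strictly increasing in $a$.

*Player 6.* If $a\ge1/100$ or $t+v\le1/16$, then $P=H$ for all $b$. Otherwise

$$\partial_bH=(1-a)C+a(B-A)\ge0.99M/16-0.01(M+6)>1800,$$

so both $H$ and $P$ are strictly increasing in $b$. □

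### 4.4 Proof of Theorem 3

We use two classical facts. A *tree* is a set of finite sequences of nonnegative integers that is closed under taking prefixes.

- **(D1)** For every analytic set $\Sigma\subseteq\mathcal R$ there are trees $T(r)$ such that $r\in\Sigma$ if and only if $T(r)$ has an infinite branch. Whether a sequence of length $k$ belongs to $T(r)$ depends only on the first $k$ digits of $r$ [12, Sec. 25.A].
- **(D2)** There are two disjoint coanalytic subsets of $\mathcal R$ that no Borel set separates (Novikov; see [12, Sec. 35.A]). Their complements $\Sigma_0,\Sigma_1$ are analytic and cover $\mathcal R$, and no Borel map $\iota:\mathcal R\to\{0,1\}$ satisfies $r\in\Sigma_{\iota(r)}$ for all $r$.

Let $T_0(r)$ and $T_1(r)$ be the trees given by (D1) for the sets $\Sigma_0$ and $\Sigma_1$ of (D2). We parametrize $\mathcal C$ by binary sequences through

$$\pi(c)\triangleq\frac23-\sum_{j\ge1}2c_j3^{-j-1}.$$

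Then $\pi(c)\in E$ exactly when $c$ is eventually zero.

For $i\in\{0,1\}$, let $K_i(r)$ be the set of points $\pi(c)$ with $c_1=i$ and the following property. Whenever $c_2c_3\cdots$ begins with a word $0^{n_1}1\,0^{n_2}1\cdots0^{n_k}1$ with $k\ge1$, we have

$$\big(\lfloor n_1/2\rfloor,\dots,\lfloor n_k/2\rfloor\big)\in T_i(r).$$

These sets are compact and nonempty, with $K_0(r)\subseteq[5/9,2/3]$ and $K_1(r)\subseteq[1/3,4/9]$.

A point of $K_i(r)\setminus E$ determines an infinite branch of $T_i(r)$. Conversely, each branch gives uncountably many such points, because there are two choices for every $n_j$. Therefore

$$r\in\Sigma_i\iff K_i(r)\setminus E\ne\emptyset\iff K_i(r)\text{ is uncountable}. \tag{9}$$

Set $K(r)\triangleq K_0(r)\cup K_1(r)$ and $\mathcal G_r\triangleq\mathcal G(K(r))$.

(i) A finite word that satisfies the defining condition can always be continued by zeros. Hence the set of prefixes of length $m$ of the codes of $K(r)$ depends only on the first $m$ digits of $r$. So $r\mapsto K(r)$ is continuous in the Hausdorff metric. The objectives depend on $r$ only through $d_{K(r)}$, and (i) follows.

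(ii) Since $\Sigma_0\cup\Sigma_1=\mathcal R$, every $K(r)$ is uncountable by (9). Lemma 5 applies.

(iii) By Lemma 3 and (9), every point $x$ with first coordinate $u$ and $\operatorname{dist}(x,\mathcal S_r)<1/18$ satisfies

$$u>\tfrac12\ \Longrightarrow\ r\in\Sigma_0,\qquad\quad u\le\tfrac12\ \Longrightarrow\ r\in\Sigma_1. \tag{10}$$

Suppose that (iii) fails for some Borel maps $x^{(k)}$. Then, for every $r$, the event

$$W_r\triangleq\{\xi:\ \operatorname{dist}(x^{(k)}(r,\xi),\mathcal S_r)<1/18\text{ for all large }k\}$$

has probability greater than $1/2$. Let $U_r$ be the event that the first coordinate of $x^{(k)}(r,\xi)$ exceeds $1/2$ for infinitely many $k$. The set $\{(r,\xi):\xi\in U_r\}$ is Borel. By Fubini's theorem, the probability $p(r)$ of $U_r$ is a Borel function of $r$.

If $p(r)\ge1/2$, then $U_r$ meets $W_r$, and (10) gives $r\in\Sigma_0$. If $p(r)<1/2$, then the complement of $U_r$ meets $W_r$, and (10) gives $r\in\Sigma_1$. Setting $\iota(r)=0$ in the first case and $\iota(r)=1$ in the second contradicts (D2). □

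The construction also limits the possible tests for the existence of a potential.

**Corollary 2** *In the space of nonempty compact sets $K\subseteq\mathcal C$, the set of those for which $\mathcal G(K)$ has a continuous ordinal potential is not Borel. Neither is the set of those for which $\mathcal G(K)$ has an exact equilibrium.*

*Proof* By Lemmas 3 and 5 and by (9), the game $\mathcal G(K_0(r))$ has either property exactly when $r\in\Sigma_0$. The map $r\mapsto K_0(r)$ is continuous, and $\Sigma_0$ is not Borel by (D2). □

Exact potential games on product sets are recognized by an identity on cycles of length four [14]. By Corollary 2, no countable combination of equations and inequalities between continuous functions of the data characterizes the generalized potential games of section 2.

*Remark 1* Theorem 3 needs both kinds of variables. In a purely discrete game, $\Omega$ is finite and can be enumerated. In a purely continuous game, the normalized equilibria of Rosen [17], with unit weights, form a nonempty compact subset of $\mathcal S$. This subset has a closed graph as a function of the objectives, so its lexicographic minimum is a Borel selection.

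*Remark 2* The irregularity of the potentials and of the set (6) are both necessary. If the potentials had a common modulus of continuity, Corollary 1(i) would solve all the games.

If $X$ is semialgebraic, take boxes $X_\nu$ and $V=\operatorname{dist}(\cdot,X)$. For $l=1,2,\dots$ let $Z_l$ be the set of $x\in\Omega$ such that

$$\theta_\nu(x)\le\theta_\nu(y)+l\,V(y)^{1/l}\quad\text{for all }\nu\text{ and all }y=(y^\nu,x^{-\nu})\in Y.$$

Each $Z_l$ is a compact subset of $\mathcal S$, with a closed graph as a function of the objectives. Applying (E1) to $V(\cdot,x^{-\nu})$ shows that every equilibrium $x$ lies in some $Z_l$. The lexicographic minimum of the first nonempty $Z_l$ is thus a Borel selection.

This selection is centralized. We do not know whether a single decentralized method works for semialgebraic constraints and all continuous ordinal potentials.
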